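\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,algorithm,tcolorbox}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\risk}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Est}{Est}
\DeclareMathOperator{\Out}{Out}

\title{Attention is as fast as it is compressible}
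\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Softmax attention reads the whole KV cache at every decoding step. Compression can remove most of this cost, but its accuracy depends on queries that have not yet arrived, and recent minimax bounds show a large gap between query-aware and query-agnostic compressors. We show that, for the cost of reading the cache, this gap nearly closes on every individual input. Suppose that \emph{some} streaming algorithm with $S$ bits of memory, designed with knowledge of all queries and keys, approximates causal attention to error $\eps$ for all bounded values. Then one fixed online decoder, which keeps the cache in storage but reads only $\widetilde O(S/\eta)$ tokens per step, has error $O(\eps)$ on all but an expected $\eta$ fraction of the steps. Queries, keys, temperature and accuracy are arbitrary, and the error constant is universal once the value dimension is logarithmic in the sequence length. In particular, attention that can be streamed in subpolynomial space can be approximated on almost all steps in almost linear time. A variant holds when the decoder's own outputs generate the later tokens, and a lower bound shows that the exceptional steps cannot be avoided by evaluating scores. Finally, when queries are independent draws from an unknown distribution, the storage can be dropped: a one-pass eviction algorithm that sees a few sample queries competes with the best offline query-aware summary.
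\end{abstract}

\section{Introduction}

A Transformer \cite{vaswani} produces each new token by attending to the keys and values of all earlier tokens. On long sequences, reading this \emph{KV cache} dominates the cost of decoding. KV cache compression replaces the cache by a small summary, and it often works well in practice \cite{h2o,scissorhands,snapkv}.

The difficulty is that a summary is built before it is queried. Haverbeck et al.\ \cite{haverbeck} quantified this difficulty. A compressor that knows the distribution of future queries pays only for the spectral tail of a certain covariance operator. In the worst case, a compressor without this knowledge pays for the whole trace, as random sampling does. Their causal algorithm approaches the better rate when it is supplied with suitable features, but the features that guarantee this rate depend on the unknown queries and on the context at the time of use. This leaves the following question: \emph{If an attention computation is compressible in hindsight, can an online algorithm exploit this without being told anything about the future?}

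We show that it can. Our benchmark is the best streaming algorithm for the given sequence of queries and keys. It knows this sequence in advance, has unlimited computation, and may evict, merge, quantize or encode the values in any way. We give a single online decoder whose number of reads per step is within logarithmic factors of the benchmark's memory. Its error is within a constant factor of the benchmark's error on, say, $99\%$ of the steps.

The decoder occasionally \emph{audits} a block of the cache, that is, it evaluates the current query on the whole block. It answers later queries by regressing their scores on the audited ones and sampling the remainder. The tokens it reads do not depend on the current query, so at each step it uses a query-agnostic summary. Unlike an eviction policy, however, it may rebuild this summary from the stored cache. The separation in \cite{haverbeck} thus relies on two things together: the queries are unknown, and the summary is final.

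We make four contributions.
\textbf{(1)} We prove that every streaming algorithm with small memory, however nonlinear, forces a linear structure on the attention matrix (Theorem~\ref{thm:structure}).
\textbf{(2)} We show that this structure can be exploited online. This gives our main result (Theorem~\ref{thm:main}), and a version for closed-loop generation (Theorem~\ref{thm:closed}).
\textbf{(3)} For exactly structured matrices, we determine the trade-off between score evaluations and exceptional steps up to one logarithm (Theorem~\ref{thm:lower}).
\textbf{(4)} In the distributional model of \cite{haverbeck}, we also save memory, using sample queries in place of oracle features (Theorem~\ref{thm:evict}).

\section{Related work}

Practical methods evict tokens according to past attention \cite{h2o,scissorhands,snapkv}, randomize eviction \cite{geh,xie}, or refit the retained values on reference queries \cite{wagner}. Others store the full cache and read part of it \cite{quest}. RefreshKV \cite{refresh} rebuilds a small cache at occasional steps of full attention and is the closest practical relative of our audits.

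Theoretical work has established worst-case barriers in time \cite{alman} and space \cite{haris}. It also gives approximation guarantees in terms of query and key norms \cite{kochetkova,wildcat,express}, which are now nearly tight in wide parameter ranges \cite{liberty,chen}, and under structural conditions on the input \cite{hyper,subgen}. These bounds, like those of \cite{haverbeck}, are expressed through a chosen measure of compressibility. We instead compare with the best algorithm for the attention matrix at hand. We are not aware of an earlier guarantee of this kind. Chen et al.\ \cite{chen} ask for streaming attention algorithms that tolerate adaptively generated tokens. Theorem~\ref{thm:closed} gives such a guarantee for reads, though not for space.

We borrow several tools. Dyadic and low-rank decompositions of causal attention are standard \cite{zhu,hyper,dao}. Our estimator is a regression estimator from survey sampling \cite{sarndal}. It samples by $\ell_1$ Lewis weights \cite{lewis,cohenpeng}, as in active regression \cite{chenderezinski,parulekar}. We count surprising queries with a determinant, as in online row sampling \cite{cmp} and in the spirit of the eluder dimension \cite{russo}, and we charge them to random audits as in \cite{meyerson}. Our memory argument builds on the index problem \cite{knr}, and its final halving step comes from column subset selection \cite{chierichetti,wy}. Subset selection alone would not suffice, since it loses a factor $r^{1/2-o(1)}$ for rank-$r$ approximation in $\ell_1$ \cite{swz}. The analysis of eviction uses the resparsification coupling of Kyng et al.\ \cite{kyng}.

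\section{Problem setup}

We consider one attention head on $n=2^L$ tokens $(q_t,k_t,v_t)$, where $L\ge2$ and $0\le t<n$. Queries and keys in $\R^{d_k}$ are arbitrary. Values in $\R^{d_v}$ satisfy $\|v_t\|\le V$. For $i\le t$, set
\[
s_{ti}=\exp\bigl(\langle q_t,k_i\rangle/\sqrt{d_k}\bigr),\qquad
a_{ti}=\frac{s_{ti}}{\sum_{j\le t}s_{tj}},\qquad
y_t=\sum_{i\le t}a_{ti}v_i .
\]
We call $A=(a_{ti})$ the attention matrix and write $a_t$ for its rows.

\paragraph{Notation.}
The Euclidean norm is $\|\cdot\|$, and $\lesssim$ hides universal constants. The notation $\widetilde O$ hides powers of $\log n$ and $\log(1/\eps)$. For a nonnegative vector $u$, let $\|b\|_u^2=\sum_i b_i^2/u_i$, with $0/0=0$ and $c/0=\infty$ for $c>0$. Running times count exact real operations. Throughout,
\[
\gamma=\sqrt{2+4\ln(256n)/d_v}.
\]
Thus $\gamma=O(1)$ when $d_v\gtrsim\log n$, and $\gamma\lesssim\sqrt{\log n}$ always.

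\subsection{Decoding against a clairvoyant benchmark}

\begin{definition}[Clairvoyant compressor]
An $S$-bit compressor for $A$ has a random seed $\omega$ and states $\sigma_t\in\{0,1\}^S$, with $\sigma_0$ fixed. At step $t$ it outputs $g_t(\sigma_t,v_t,\omega)$ and moves to $\sigma_{t+1}=f_t(\sigma_t,v_t,\omega)$. The measurable maps $f_t,g_t$ may depend arbitrarily on all $n$ queries and keys. The compressor has \emph{accuracy $\eps$} if, for every step and every sequence of values of norm at most $V$, its output is within $\eps V$ of $y_t$ in expectation. We write $S_\eps(A)$ for the least $S\ge1$ for which such a compressor exists.
\end{definition}

The benchmark pays nothing for computation, randomness, or information about queries and keys. It must work for all values, since otherwise the outputs could be built into the maps $g_t$. Any streaming guarantee of this form for a class of inputs bounds $S_\eps(A)$ on that class.

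\begin{definition}[Decoder and risk]
A decoder appends each token to a stored cache. At step $t$ it reads a random set of cached tokens, chosen independently of $q_t$ given the past, and outputs $\hat y_t$. Its \emph{risk} is
\[
\risk_t=V^{-1}\,\E\bigl[\|\hat y_t-y_t\|\bigm|\text{tokens }0,\dots,t\text{ and the coins used before step }t\bigr].
\]
\end{definition}

\begin{tcolorbox}[title={Problem statement I (Competitive decoding)},colback=white,colframe=black,fonttitle=\bfseries]
Find one decoder that, on every input and without knowledge of future tokens, reads about $S_\eps(A)$ tokens per step and has risk $O(\eps)$ on almost all steps.
\end{tcolorbox}

\subsection{Certifying the compressibility of an attention matrix}

For $0\le l<L$, cut $\{0,\dots,n-1\}$ into intervals of length $2^{l+1}$. The left half $B$ of such an interval is a \emph{block of level $l$}, and the right half $W_B$ is its \emph{window}. A block is \emph{active} at step $t$ if $t\in W_B$. There is one active block for each nonzero binary digit of $t$, and these blocks partition $\{0,\dots,t-1\}$, with higher levels first. Also $\sum_B|B|=nL/2$. We write $a_t^B$ for the restriction of $a_t$ to $B$.

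\begin{definition}[Certificate]
For $r\ge1$, a rank-$r$ certificate on $B$ consists of a subspace $U\subseteq\R^B$ with $\dim U\le r$ and weights $u\ge0$ with $\|u\|_1\le r$. Set
\[
\dist(a\mid U,u)=\min\bigl\{\|a-b\|_{u+g}\;:\;b\in U,\ g\ge0,\ \|g\|_1\le1\bigr\}.
\]
A rank-$r$ certificate for $A$ consists of one such pair for each block. Its \emph{residual} $D_t$ is the sum of the distances of $a_t^B$ over the blocks active at $t$.
\end{definition}

The minimum exists by compactness and lower semicontinuity. The subspace describes what is stored exactly, and the weights describe what is sampled. The extra unit of weight $g$ accounts for what is dropped: taking $g\propto|a-b|$ gives $\dist(a\mid U,u)\le\|a-b\|_1$ for every $b\in U$.

\begin{example}[Eviction in hindsight]
Suppose an eviction schedule holds at most $r$ tokens, and the evicted tokens carry attention mass $\delta_t$ at step $t$. For each block $B$, take the coordinate subspace of the tokens still held when $W_B$ begins. Then $D_t\le\delta_t$.
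\end{example}

\begin{example}[Linear recurrences]
Let $A'$ be the matrix of a linear attention or state-space model with state size $r$. Its submatrices $W_B\times B$ have rank at most $r$. Their row spaces give $D_t\le\|a_t-a'_t\|_1$.
\end{example}

\section{Decoding rates relative to the best compressor}\label{sec:rates}

We first turn an arbitrary compressor into a certificate. We then show that one decoder competes with every certificate. This \emph{audited decoder} is described in Section~\ref{sec:algorithms}. It has a single parameter $m\ge2$ and reads $O(mL\log m)$ tokens per step in expectation. Proofs are in Appendices~\ref{apx:lewis}--\ref{apx:lower}.

\subsection{Small memory forces a certificate}

\begin{theorem}\label{thm:structure}
For every $\eps>0$, the matrix $A$ has a certificate of rank $r\lesssim S_\eps(A)L^3$ with $D_t\le16\gamma\eps$ for all $t$.
\end{theorem}

Treating each block separately would lose a factor $L$ in the residual. To avoid this, we hide one common signal for a random future query in all its active blocks, among many decoys. The contributions of the blocks add up in the attention output, while a small memory cannot tell the signal from the decoys.

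\subsection{Decoding bounds from certificates}

\subsubsection{Arbitrary fixed inputs}

\begin{theorem}\label{thm:oracle}
Fix the input, a rank-$r$ certificate for $A$, and $\zeta\in(0,1/2]$. The audited decoder has $\risk_t\lesssim D_t+\zeta$ on all steps except for an expected fraction $O\bigl(rL\log(L/\zeta)/m\bigr)$. If all residuals vanish, its output is exact except on an expected fraction at most $rL/(2m)$ of the steps.
\end{theorem}

The decoder knows neither the certificate nor $\zeta$. Taking $\zeta=\eps$ and the certificate of Theorem~\ref{thm:structure} proves our main result.

\begin{theorem}[Main theorem]\label{thm:main}
For every fixed input and every $\eps\in(0,1/2]$, the audited decoder has
\[
\risk_t\lesssim\gamma\eps
\]
on all steps except for an expected fraction $O\bigl(S_\eps(A)\,L^4\log(L/\eps)/m\bigr)$.
\end{theorem}

Thus $\widetilde O(S_\eps(A)/\eta)$ reads per step suffice for all but an $\eta$ fraction of the steps. The overhead depends only logarithmically on $1/\eps$, so the decoder inherits rates faster than Monte Carlo whenever any compressor attains them. If $S_\eps(A)$, $d_k$, $d_v$, $1/\eta$ and $\log(1/\eps)$ are $n^{o(1)}$, the total expected running time is $n^{1+o(1)}$ by Proposition~\ref{pro:cost}.

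\subsubsection{Closed-loop generation}

During generation, later tokens depend on the decoder's earlier outputs. The next bound allows this at the price of a factor $L$ in the error. It also needs fewer reads.

\begin{theorem}\label{thm:closed}
Let each token depend arbitrarily on the decoder's outputs and coins from earlier steps. Fix $\eps>0$, and let $S$ be a random variable with $S\ge S_\eps(A)$ for the realized matrix $A$. The audited decoder has $\risk_t\lesssim\gamma\eps L$ on all steps except for an expected fraction at most
\[
\frac{L\,(\E S+2)}{2m\,d_v}.
\]
\end{theorem}

Up to numerical precision, $S/d_v$ is the number of value vectors that fit into the benchmark's memory.

\subsection{Decoders cannot avoid exceptional steps}

A \emph{score-based} algorithm knows the values but learns about queries and keys only by evaluating scores $s_{ti}$. It may be randomized, adaptive and offline. The audited decoder is score-based and needs one new score for each token it reads.

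\begin{theorem}\label{thm:lower}
Let $r\ge3$ be an integer and $1\le R\le\sqrt n/40$. Consider a score-based algorithm that makes at most $nR$ evaluations in expectation. There is an input with $d_k=n$ and a rank-$r$ certificate with zero residuals on which the expected fraction of steps with error at least $V/4$ is $\gtrsim\min\{1,rL^2/R\}$.
\end{theorem}

With $R$ of order $mL\log m$, Theorem~\ref{thm:oracle} gives the fraction $O(rL^2\log m/R)$ on these inputs. The two bounds match up to the factor $\log m$.

\section{Efficient algorithms with competitive risk}\label{sec:algorithms}

\subsection{Answering a query from earlier queries}

Put $\tilde v_i=(v_i,V)$, so that $\sum_i s_{ti}\tilde v_i$ contains both the numerator and the normalizer of attention. Let $U\subseteq\R^B$ be spanned by the score vectors of some earlier queries whose sums over $B$ are stored. By linearity, $\sum_i b_i\tilde v_i$ is known for every $b\in U$. Given weights $w$ and two sparse vectors $\xi,\xi'\ge0$, we estimate $\sum_i a_i\tilde v_i$ by
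\begin{equation}\label{eq:est}
\hat b=\operatorname*{arg\,min}_{b\in U}\sum_i\frac{\xi_i(a_i-b_i)^2}{w_i},\qquad
\Est(a)=\sum_i\hat b_i\tilde v_i+\sum_i\xi'_i(a_i-\hat b_i)\tilde v_i .
\end{equation}
This reads only the tokens in the supports of $\xi$ and $\xi'$. To normalize an estimate $(N,Vz)$, let $\Out(N,Vz)$ be the projection of $N/z$ onto the ball of radius $V$, or $0$ if $z\le0$. Since $\Est$ is linear and $\Out$ is invariant under positive scaling, we can apply them to unnormalized scores and analyze them on normalized rows.

For $w$ we use an approximation of the $\ell_1$ \emph{Lewis weights} $\ell(U)$, which sum to $\dim U$ (Appendix~\ref{apx:lewis}). A \emph{Poisson sample} with probabilities $p$ is a vector with independent entries, equal to $1/p_i$ with probability $p_i$ and to $0$ otherwise.

\subsection{Audited decoding under causal masking}

Algorithm~\ref{alg:audit} audits a block with probability inversely proportional to its length. Audits therefore cost $m$ reads per step and level in expectation, and each block is audited about $m$ times during its window.

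\begin{algorithm}[ht]
\caption{Audited decoding at step $t$ (initially $U_B=\{0\}$ for all blocks)}\label{alg:audit}
\begin{algorithmic}[1]
\State $X\gets\sum_i s_{ti}\tilde v_i$, summed over $i=t$ and all active blocks of length at most $m$
\For{each active block $B$ with $|B|>m$}
  \If{$K\coloneqq\dim U_B>0$}
    \State draw independent Poisson samples $\xi,\xi'$ with $p_i=\min\{1,16\ln(2K)\,w_i\}$
    \State redraw $\xi$ until $\sum_i\xi_ib_i^2/w_i\ge\|b\|_w^2/2$ for all $b\in U_B$
    \State $X\gets X+\Est(s_t^B)$
  \EndIf
  \If{a fresh coin of bias $m/|B|$ shows heads} \Comment{audit}
    \State read $B$, store $q_t$ and $\sum_{i\in B}s_{ti}\tilde v_i$, and set $U_B\gets U_B+\R s_t^B$
    \State compute weights on $B$ with $\ell(U_B)\le w\le2\ell(U_B)$
  \EndIf
\EndFor
\State \Return $\hat y_t=\Out(X)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{pro:cost}
At every step, Algorithm~\ref{alg:audit} reads $O(mL\log m)$ distinct cached tokens and performs $\widetilde O(m^3+m^2(d_k+d_v))$ operations in expectation.
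\end{proposition}

\subsection{Eviction under an unknown query distribution}

Algorithm~\ref{alg:audit} keeps the full cache in storage. This is unnecessary when past queries represent future ones. As in \cite{haverbeck}, let keys and values be fixed and let queries have distribution $\nu$. The algorithm receives only $m$ independent \emph{reference queries} from $\nu$ at the start.

Let $U^t$ be the span of their score vectors on tokens $0,\dots,t$, and write $\xi U^t=\{(\xi_ib_i)_i:b\in U^t\}$. We maintain the exact sums of the reference queries and run two independent copies of Algorithm~\ref{alg:evict}. A query is answered by $\Out\circ\Est$, with $(\xi,w)$ from the first copy and $\xi'$ from the second. Evicted tokens are never used again.

\begin{algorithm}[ht]
\caption{Eviction at step $t$, with $\kappa=48\ln(8n^3/\zeta)$}\label{alg:evict}
\begin{algorithmic}[1]
\State insert token $t$ with $p_t=1$; set $\xi_i=1/p_i$ for retained tokens and $\xi_i=0$ otherwise
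\State compute $\tilde w$ with $\ell(\xi U^t)\le\tilde w\le2\ell(\xi U^t)$; set $w_i=\tilde w_i/\xi_i$ for retained tokens
\State \textbf{yield} $(\xi,w)$
\For{each retained token $i$}
  \State $p'_i\gets\min\{p_i,2\kappa w_i\}$; keep $i$ with probability $p'_i/p_i$; $p_i\gets p'_i$
\EndFor
\end{algorithmic}
\end{algorithm}

An \emph{$S$-bit sketch} is a randomized map from the values to $\{0,1\}^S$. It has accuracy $\eps$ on a set of rows if, for each such row $a$ and all values of norm at most $V$, the sum $\sum_ia_iv_i$ can be recovered from the sketch and its seed with expected error at most $\eps V$. A sketch may be built offline from the keys and $\nu$. We write $\Sigma_t$ for the response covariance of \cite{haverbeck} for tokens $0,\dots,t$, recalled in Appendix~\ref{apx:evict}. The sum of its eigenvalues beyond the largest $r$ is $\tail_r(\Sigma_t)$.

\begin{theorem}\label{thm:evict}
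Let $\zeta\in(0,1/2]$. Between steps, the eviction algorithm stores $m$ queries, $m$ running sums, and $O(m\log(n/\zeta))$ tokens in expectation. Fix $t$ and draw a fresh query $q\sim\nu$. Let $V\risk$ be the error on $q$ at step $t$, averaged over the eviction coins.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose some $S$-bit sketch has accuracy $\eps>0$ on the attention rows at step $t$ of all queries in a measurable set $\mathcal Q_0$. Then $\risk\lesssim\gamma\eps+\zeta$ with probability at least $\nu(\mathcal Q_0)-(S+2)/(d_vm)$.
\item For every integer $r\ge1$ there is an event $\mathcal E$ with $\Pp[\mathcal E^c]\lesssim r\log(1/\zeta)/m$ and
\[
\E[\one_{\mathcal E}\,V\risk]\lesssim\sqrt{\tail_r(\Sigma_t)/r}+\zeta V .
\]
\end{enumerate}
Probabilities are over $q$ and the reference queries.
\end{theorem}

The square root in (ii) is the query-aware rate of \cite{haverbeck}. It is attained here in one pass and without knowledge of $\nu$, for the mean error outside a small exceptional event. Both comparisons involve only step $t$, so earlier prefixes need not be compressible.

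\section{Conclusion}

Memory bounds for attention transfer to bounds on the cost of decoding, separately for each attention matrix and without knowledge of future queries. With representative sample queries, the savings extend to memory.

The results concern a single head and exact arithmetic, and we have not tested the algorithms empirically. Our summaries use signed regression coefficients, so they are more general than reweighted subsets of tokens. Two questions remain open: whether the arithmetic cost can be made nearly linear in $m$, and whether the factor $L$ in the closed-loop error can be removed.

\appendix

\section{Lewis weights and innovations}\label{apx:lewis}

This appendix defines the innovation of a row over earlier rows. It then shows that a certificate permits only a few large innovations.

\subsection{Lewis weights}

For a subspace $U\subseteq\R^B$ with $|B|\le n$, let $\supp U$ be the set of coordinates that do not vanish on $U$. For $w$ positive on $\supp U$, define
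\[
T_U(w)_i=\max\{|b_i|:b\in U,\ \|b\|_w\le1\}.
\]
This map is increasing in $U$ and in $w$, and $T_U(cw)=\sqrt c\,T_U(w)$. By Lewis's theorem \cite{lewis,cohenpeng}, it has a unique fixed point $\ell=\ell(U)$ that is positive exactly on $\supp U$. We record the standard properties that we need.

Let $K=\dim U$. Choose an orthonormal basis of $(U,\|\cdot\|_\ell)$, and let $\phi_i\in\R^K$ list the $i$-th coordinates of the basis vectors. Orthonormality and the fixed-point equation read
\begin{equation}\label{eq:iso}
\sum_i\phi_i\phi_i^\top/\ell_i=I,\qquad\|\phi_i\|=\ell_i .
\end{equation}

\begin{lemma}\label{lem:lewis}
The weights $\ell=\ell(U)$ have the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\|\ell\|_1=K$, $\ell_i\le1$, and $|b_i|\le\ell_i\|b\|_\ell$ for $b\in U$.
\item On $\supp U$, the bound $T_U(w)\le\beta w$ implies $\ell\le\beta^2w$, and $T_U(w)\ge\beta w$ implies $\ell\ge\beta^2w$.
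\item Enlarging $U$ does not decrease any weight. Deleting coordinates does not decrease the remaining weights.
\item Applying $T_U$ to the all-ones vector $\lceil\log_2L\rceil$ times gives $w$ with $\ell\le w\le2\ell$.
\item Let $G(u)$ be the Gram matrix of a fixed basis of $U$ in $\|\cdot\|_u$, with $u$ positive on $\supp U$. Then $\det G(u)\ge e^{K-\|u\|_1}\det G(\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take the trace in \eqref{eq:iso}, and note that each summand has norm $\ell_i$. The last claim is the fixed-point equation.

(ii) Let $c=\max_{i\in\supp U}\ell_i/w_i$. Then $\ell=T_U(\ell)\le\sqrt c\,\beta w$, so $c\le\beta^2$. For the other direction, use the minimum.

(iii) If $U'\subseteq U$, then $T_{U'}(\ell)\le\ell$. If $U'$ is a restriction of $U$ to fewer coordinates, then $T_{U'}(\ell)\ge\ell$ on those coordinates, because restriction does not increase $\|\cdot\|_\ell$. Apply (ii).

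(iv) By (i), $\|b\|_\ell^2\le\|b\|_1\|b\|_\ell$ on $U$. Hence $\|b\|\le\|b\|_\ell\le\sqrt n\,\|b\|$ and $\ell\le T_U(\one)\le\sqrt n\,\ell$. Each further iteration takes the square root of the approximation factor.

(v) Let the basis vectors be the rows of $C$. By Cauchy--Binet,
\[
\det G(u)=\sum_{|J|=K}\det(C_J)^2\prod_{i\in J}u_i^{-1}.
\]
At $u=\ell$, the normalized summands form a determinantal distribution on sets $J$. Its marginals are the leverage scores $\|\phi_i\|^2/\ell_i=\ell_i$. Jensen's inequality gives
\[
\ln\frac{\det G(u)}{\det G(\ell)}=\ln\E\prod_{i\in J}\frac{\ell_i}{u_i}\ge\sum_i\ell_i\ln\frac{\ell_i}{u_i}\ge\sum_i(\ell_i-u_i).\qedhere
\]
\end{proof}

\subsection{Counting innovations}

Define the \emph{innovation} of $a$ over $U$ by
\[
\rho(a\mid U)=\min_{b\in U}\|a-b\|_{\ell(U+\R a)} .
\]
It is homogeneous in $a$ and vanishes exactly when $a\in U$. By Lemma~\ref{lem:lewis}(iii), it is \emph{monotone}: enlarging $U$ cannot increase it. Moreover, $g=\ell(U+\R a)-\ell(U)$ is nonnegative with $\|g\|_1\le1$, so
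\begin{equation}\label{eq:distrho}
\dist(a\mid U,\ell(U))\le\rho(a\mid U).
\end{equation}
The \emph{successive innovations} of $a_1,\dots,a_K$ are $\rho_j=\rho(a_j\mid\vspan\{a_1,\dots,a_{j-1}\})$.

\begin{lemma}\label{lem:det}
Suppose all $\rho_j>0$, and let $\ell$ be the Lewis weights of the span of $a_1,\dots,a_K$. The Gram matrix of these vectors satisfies $\det G(\ell)\ge e^{-K}\prod_j\rho_j^2$.
\end{lemma}

\begin{proof}
Let $G_j$ and $\ell^j$ refer to the first $j$ vectors. By Gram--Schmidt and Lemma~\ref{lem:lewis}(v),
\[
\det G_j(\ell^j)=\rho_j^2\det G_{j-1}(\ell^j)\ge e^{-1}\rho_j^2\det G_{j-1}(\ell^{j-1}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
Let $(U,u)$ be a rank-$r$ certificate and $\alpha\in(0,1]$. Suppose that $a_1,\dots,a_K$ satisfy $\|a_j\|_1\le1$ and $\rho_j>11\tau_j$, where $\tau_j=\max\{\dist(a_j\mid U,u),\alpha\}$. Then $K\le r(1+2\ln(1/\alpha))$.
\end{lemma}

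\begin{proof}
Let $(b_j,g_j)$ attain the distance of $a_j$, and set
\[
u'=u+\sum_j\bigl(g_j+|a_j|/\|a_j\|_1\bigr),\qquad\text{so that }\|u'\|_1\le r+2K.
\]
In $\|\cdot\|_{u'}$, each $a_j/\tau_j$ has norm at most $1/\alpha$ and lies within distance $1$ of $\vspan\{b_1,\dots,b_K\}$. Project onto this span and its orthogonal complement. The Gram matrix of the vectors $a_j/\tau_j$ splits as $G(u')=G'+G''$. Here $G'\succeq0$ has rank at most $r$ and trace at most $K/\alpha^2$, and $G''\succeq0$ has trace at most $K$. Thus
\[
\det G(u')\le\det(I+G')\det(I+G'')\le\Bigl(1+\frac{K}{r\alpha^2}\Bigr)^r2^K .
\]
Lemmas~\ref{lem:det} and~\ref{lem:lewis}(v) give $(121/e)^K\le e^{r+K}\det G(u')$. Since $121/(2e^2)>e^2$, taking logarithms yields
\[
2K\le r+r\ln\bigl(1+K/(r\alpha^2)\bigr)\le r+K+2r\ln(1/\alpha).\qedhere
\]
\end{proof}

\section{From memory to certificates}\label{apx:memory}

We show that large innovations allow us to store information in the values and retrieve it through attention. In this appendix $V=1$ and $d=d_v$. A \emph{sign vector} is a uniformly random element of $\{\pm d^{-1/2}\}^d$.

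Let $x_1,x_2,\dots$ be independent sign vectors, or independent $N(0,I/d)$ vectors. If $\sum_jz_j^2\le1$, then
\begin{equation}\label{eq:bounded}
\Pp\Bigl[\bigl\|\textstyle\sum_jz_jx_j\bigr\|>\gamma\Bigr]\le2^{d/2}e^{-d\gamma^2/4}\le\frac1{256n}.
\end{equation}
Indeed, the coordinates $X$ of $\sqrt d\sum_jz_jx_j$ are independent and $1$-subgaussian, so each has $\E e^{X^2/4}\le\sqrt2$. Now apply Markov's inequality.

\subsection{A single block}

\begin{lemma}\label{lem:sketch}
Suppose an $S$-bit sketch has accuracy $\eps$ on rows $a_1,\dots,a_K$ whose successive innovations exceed $30\gamma\eps$. Then $K\le(S+2)/d$.
\end{lemma}

\begin{proof}
Let $\tau=30\gamma\eps$, and take $\ell,\phi_i$ as in \eqref{eq:iso} for the span of the rows. With independent $x_1,\dots,x_K\sim N(0,I/d)$, set $v_i=\gamma^{-1}\sum_j(\phi_{ij}/\ell_i)x_j$, and $v_i=0$ where $\ell_i=0$. Put $Y_j=\sum_ia_{ji}v_i$. The $d$ coordinate slices of $Y=(Y_j)_j$ are independent with law $N(0,G(\ell)/(\gamma^2d))$. By Lemma~\ref{lem:det}, the density of $Y$ is at most
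\[
\bigl(e\gamma^2d/(2\pi\tau^2)\bigr)^{Kd/2}.
\]

By \eqref{eq:bounded} and Markov's inequality, with probability at least $1/4$ all values lie in the unit ball and the estimates satisfy $\sum_j\|Y_j-\hat Y_j\|\le2K\eps$. Fix a seed for which this holds. Then $\hat Y$ takes at most $2^S$ values. With $\lambda=d/(2\eps)$, the set of admissible $Y$ around each of them has volume at most
\[
\Bigl(e^{2\lambda\eps}\int_{\R^d}e^{-\lambda\|y\|}\,dy\Bigr)^K\le\bigl(2e\eps\sqrt{2\pi e/d}\bigr)^{Kd}.
\]
Here the integral is $d!\,\lambda^{-d}$ times the volume of the unit ball, which is at most $(2\pi e/d)^{d/2}$. Multiplying the bounds gives $1/4\le2^S(2e^2\gamma\eps/\tau)^{Kd}\le2^{S-Kd}$.
\end{proof}

\subsection{All active blocks at once}

The next lemma constructs values that let each of several rows retrieve its own signal, with controlled interference.

\begin{lemma}\label{lem:write}
Let $a_1,\dots,a_h\in\R^B$ and $0\le\delta_j\le\rho(a_j\mid\vspan\{a_{j'}:j'\ne j\})$. There are a matrix $Z\in\R^{B\times h}$ with rows of norm at most $1$ and a symmetric matrix $M$ with $0\preceq M\preceq I$ and $M_{jj}\ge1/2$ such that
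\[
\sum_ia_{ji}Z_{ij'}=\delta_jM_{jj'}\qquad\text{for all }j,j'.
\]
\end{lemma}

\begin{proof}
Work in the span $U$ of the rows, with the inner product of $\|\cdot\|_\ell$ for $\ell=\ell(U)$. The component $c_j$ of $a_j$ orthogonal to the other rows has norm at least $\delta_j$. Set $b_j=\delta_jc_j/\|c_j\|_\ell^2$, or $b_j=0$ if $\delta_j=0$. Then $\|b_j\|_\ell\le1$ and $\langle a_j,b_{j'}\rangle_\ell=\delta_j\one_{j=j'}$.

Let $H$ be the Gram matrix of the $b_j$ and $M=(I+H)^{-1}$. By Cauchy--Schwarz, $M_{jj}\ge1/(1+H_{jj})\ge1/2$. Define $Z_{ij}=\ell_i^{-1}\sum_{j'}b_{j'i}M_{j'j}$, with zero rows where $\ell_i=0$. The stated identity follows. For a unit vector $c\in\R^h$, Lemma~\ref{lem:lewis}(i) gives
\[
|(Zc)_i|^2\le\Bigl\|\sum_j(Mc)_jb_j\Bigr\|_\ell^2=c^\top MHMc\le1 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:half}
Let $S=S_\eps(A)$, $h=2^{15}L^2S$ and $\tau=16\gamma\eps$. Let $\pi$ be a distribution on steps. Independently for each block with $\pi(W_B)>0$, draw $h-1$ independent steps from $\pi(\cdot\mid W_B)$, and let $U_B$ be the span of their rows restricted to $B$. For an independent $t\sim\pi$,
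\[
\Pp\Bigl[\sum_{B\text{ active at }t}\rho(a_t^B\mid U_B)>\tau\Bigr]\le\frac12 .
\]
\end{lemma}

\begin{proof}
For $t\in\supp\pi$, define the deterministic numbers
\[
\mu_t=\sum_{B\text{ active at }t}\E\min\{\tau,\rho(a_t^B\mid U_B)\},\qquad\lambda_t=\min\{1,\tau/\mu_t\}.
\]
By Markov's inequality, the probability in question is at most $\E\min\{1,\mu_t/\tau\}=\E[\lambda_t\mu_t]/\tau$. We show that $\E[\lambda_t\mu_t]\le\tau/2$.

\emph{The experiment.} A \emph{list} for $B$ consists of $h$ pairs $(t_j,x_j)$, each a step in $W_B\cap\supp\pi$ and a sign vector. It determines values on $B$ as follows. Apply Lemma~\ref{lem:write} to the rows $a_{t_j}^B$ with
\[
\delta_j=\lambda_{t_j}\min\bigl\{\tau,\ \rho\bigl(a_{t_j}^B\mid\vspan\{a_{t_{j'}}^B:j'\ne j\}\bigr)\bigr\},
\]
and set $v_i=\sum_jZ_{ij}x_j$.

Draw $t\sim\pi$ and an independent sign vector $x$. For each block $B$ active at $t$, draw a list of independent pairs, with steps from $\pi(\cdot\mid W_B)$ and independent signs. To \emph{plant} in $B$ means to replace a uniformly random entry $J$ of its list by $(t,x)$. Set $v_t=0$. Run an $S$-bit compressor of accuracy $\eps$ on the values $v_i/\gamma$, replacing any value outside the unit ball by $0$. Let $\hat y$ be $\gamma$ times its output at step $t$. Put $\psi=\langle x,\clip\hat y\rangle$, where $\clip$ projects onto the ball of radius $8\tau$. Then $|\psi|\le8\tau$.

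\emph{Accuracy makes $\psi$ large.} Plant in all active blocks, and let $y=\sum_{i\le t}a_{ti}v_i$. Block $B$ contributes $y^B=\delta^B\sum_jM_{Jj}x_j$, where $\delta^B=\delta_J$. Given $t$, the variables $\delta^B$ are independent, lie in $[0,\tau]$, and have means summing to $\lambda_t\mu_t\le\tau$. Averaging over the signs alone gives $\E\langle x,y^B\rangle\ge\delta^B/2$ and $\E\|y^B\|^2\le(\delta^B)^2$. With the triangle inequality in $L_2$, this yields
\[
\E\langle x,y\rangle\ge\tfrac12\E[\lambda_t\mu_t],\qquad\E\|y\|^2\le\E\Bigl(\sum_B\delta^B\Bigr)^2\le2\tau^2 .
\]
Since $(\|y\|-8\tau)_+\le\|y\|^2/(32\tau)$, we have $\E\|y-\clip y\|\le\tau/16$. By \eqref{eq:bounded}, some value is replaced with probability at most $1/256$. Hence $\E\|\clip\hat y-\clip y\|\le\gamma\eps+16\tau/256=\tau/8$, and
\begin{equation}\label{eq:signal}
\E\psi\ge\tfrac12\E[\lambda_t\mu_t]-3\tau/16 .
\end{equation}

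\emph{Small memory makes $\psi$ small.} In experiment $\mathsf H_l$, plant only in the active blocks of level below $l$. Thus \eqref{eq:signal} concerns $\mathsf H_L$. In $\mathsf H_0$ the output is independent of $x$, so $\E\psi=0$.

To compare $\mathsf H_l$ and $\mathsf H_{l+1}$, condition on the seed, the binary digits of $t$ in positions at least $l$, and the lists of levels above $l$. These have the same law in both experiments. If digit $l$ is zero, the experiments agree. Otherwise the active block $B$ of level $l$ is determined. All earlier blocks are unplanted, so $(t,x)$ has the same conditional law as one entry of the list for $B$. Moreover, the state $\sigma$ after $B$ is a fixed function of that list $(e_1,\dots,e_h)$.

In $\mathsf H_{l+1}$, the entries are therefore independent and identically distributed, and $(t,x)=e_J$ for an independent uniform index $J$. In $\mathsf H_l$, the variables $\sigma$ and $(t,x)$ have the same marginals as in $\mathsf H_{l+1}$ but are independent. The relative entropy between the two joint laws is the mutual information
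\[
I(\sigma;e_J)\le\frac1h\sum_jI(\sigma;e_j)\le\frac1h\,I(\sigma;e_1,\dots,e_h)\le\frac Sh .
\]
Both experiments generate $\psi$ from $(\sigma,t,x)$ by the same random procedure. By Pinsker's inequality, the laws of $\psi$ under $\mathsf H_0$ and $\mathsf H_L$ are within total variation distance $L\sqrt{S/(2h)}=1/256$. So $\E\psi\le\tau/16$ under $\mathsf H_L$. With \eqref{eq:signal}, this gives $\E[\lambda_t\mu_t]\le\tau/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Start with $U_B=\{0\}$ for all blocks. Call $t$ bad if the innovations $\rho(a_t^B\mid U_B)$ of its active blocks sum to more than $\tau$. Apply Lemma~\ref{lem:half} with $\pi$ uniform on the bad steps, and add the sampled rows to the spaces $U_B$. By monotonicity, no good step becomes bad, and some outcome leaves at most half of the bad steps. After $L+1$ rounds none remains, and $\dim U_B\le(L+1)h$. By \eqref{eq:distrho}, the pairs $(U_B,\ell(U_B))$ form the required certificate.
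\end{proof}

\section{Algorithms}\label{apx:algorithms}

We first bound the error of \eqref{eq:est} by the innovation, and then analyze both algorithms.

We use the matrix Chernoff bound \cite{tropp} in the following form. Consider independent positive semidefinite $K\times K$ matrices of norm at most $c$ whose expectations sum to $I$, and let $\delta\in(0,1)$. Their sum has an eigenvalue below $1-\delta$ with probability at most $Ke^{-\delta^2/(2c)}$, and one above $1+\delta$ with probability at most $Ke^{-\delta^2/(3c)}$. Deterministic summands need not obey the norm bound, since they can be split.

\subsection{The regression estimator}

\begin{lemma}\label{lem:est}
Fix $U$ and $a$, and let $\ell=\ell(U)$. Let $\cG,\cG'$ be events such that $(\xi,w,\one_\cG)$ is independent of $(\xi',\one_{\cG'})$. Assume the following.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\E[\one_\cG\xi_i]\le2$ for all $i$. On $\cG$, we have $0<\ell_i/2\le w_i\le4\ell_i$ wherever $\xi_i>0$, and $\sum_i\xi_ib_i^2/w_i\ge\|b\|_\ell^2/8$ for all $b\in U$.
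\item For a Poisson sample $\xi^*$ with fixed probabilities $p\ge\ell$, every convex $\Phi\ge0$ satisfies $\E[\one_{\cG'}\Phi(\xi')]\le\E\Phi(\xi^*)$.
\end{enumerate}
Then $\E\bigl[\one_{\cG\cap\cG'}\|\Est(a)-\sum_ia_i\tilde v_i\|\bigr]\lesssim V\rho(a\mid U)$.
\end{lemma}

\begin{proof}
Let $\rho=\rho(a\mid U)=\|a-b\|_{\ell+g}$, with $b\in U$ and $g=\ell(U+\R a)-\ell$. Split $a-b=e+f$ coordinatewise, where
\[
e=(a-b)\frac{g}{\ell+g},\qquad f=(a-b)\frac{\ell}{\ell+g}.
\]
Then $\|f\|_\ell\le\rho$, and $\|e\|_1\le\rho$ by Cauchy--Schwarz.

Let $c=\hat b-b\in U$ and $Q^2=\sum_i\xi_ic_i^2/w_i$. On $\cG$, the normal equations and Lemma~\ref{lem:lewis}(i) give
\[
Q^2=\sum_i\frac{\xi_ic_i(e_i+f_i)}{w_i}\le2\|c\|_\ell\sum_i\xi_i|e_i|+Q\Bigl(2\sum_i\frac{\xi_if_i^2}{\ell_i}\Bigr)^{1/2}.
\]
Use $\|c\|_\ell\le\sqrt8\,Q$, divide by $Q$, and take expectations. This gives $\E[\one_\cG\|c\|_\ell]\lesssim\rho$.

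The estimation error is $\sum_i(\xi'_i-1)(e_i+f_i-c_i)\tilde v_i$. Condition on $(\xi,w,\one_\cG)$ and replace $\xi'$ by $\xi^*$ using (b). Bound the $e$ part by the triangle inequality and the rest by its variance. The expected norm is at most $\sqrt2\,V(2\|e\|_1+\|f-c\|_\ell)$, which proves the claim.
\end{proof}

Normalization costs only a constant factor, as in \cite[Appendix~B]{haverbeck}. For $\|y\|\le V$,
\begin{equation}\label{eq:out}
\|\Out(N,Vz)-y\|\le2\|N-y\|+4V|z-1| .
\end{equation}
If $z\ge1/2$, this follows from $N/z-y=(N-y-(z-1)y)/z$. Otherwise the left side is at most $2V\le4V|z-1|$.

\subsection{Audited decoding}

Condition on the past, and consider an active block with $K=\dim U_B>0$. In an orthonormal basis of $(U_B,\|\cdot\|_w)$, the form $b\mapsto\xi_ib_i^2/w_i$ has norm $\xi_iT_{U_B}(w)_i^2/w_i\le2\xi_iw_i$. When $p_i<1$, this is at most $1/(8\ln(2K))$. By matrix Chernoff, each draw of $\xi$ is accepted with probability at least $1/2$. The accepted sample thus has $\E\xi_i\le2$, and Lemma~\ref{lem:est} applies with sure events. It also applies when $K=0$, where the estimate is $0$. Summing over blocks and using \eqref{eq:out} gives
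\begin{equation}\label{eq:risk}
\risk_t\lesssim\sum_{B\text{ active at }t,\ |B|>m}\rho\bigl(a_t^B\mid U_B(t)\bigr),
\end{equation}
where $U_B(t)$ is the span of the rows audited before step $t$. The samples are fresh at every step, so \eqref{eq:risk} also holds in the closed loop.

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $(U_B^\circ,u_B^\circ)_B$ be the certificate. For $|B|>m$ and $t\in W_B$, call $(t,B)$ \emph{surprising} if
\[
\rho(a_t^B\mid U_B(t))>11\max\{\dist(a_t^B\mid U_B^\circ,u_B^\circ),\ \zeta/L\}.
\]
By \eqref{eq:risk}, a step in no surprising pair has $\risk_t\lesssim D_t+\zeta$.

Let $N_B$ count the surprising pairs of $B$, and let $K_B$ count those that are audited. Whether $(t,B)$ is surprising is decided before its audit coin is tossed. Hence $\E K_B=(m/|B|)\,\E N_B$, and
\begin{equation}\label{eq:charge}
\E\sum_BN_B=\sum_B\frac{|B|}m\,\E K_B\le\frac{nL}{2m}\max_B\E K_B .
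\end{equation}
By monotonicity, the innovation of an audited surprising row does not decrease when we keep only the earlier audited surprising rows. Lemma~\ref{lem:count} therefore gives $K_B\le r(1+2\ln(L/\zeta))$.

If all residuals vanish, call a pair surprising when its innovation is positive. The audited surprising rows are then linearly independent elements of $U_B^\circ$, so $K_B\le r$. Steps in no surprising pair have zero risk.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Now call $(t,B)$ surprising if $\rho(a_t^B\mid U_B(t))>30\gamma\eps$. Steps in no surprising pair have $\risk_t\lesssim\gamma\eps L$. The threshold does not depend on future tokens, so \eqref{eq:charge} remains valid.

Fix any realized matrix $A$ and a block $B$. A compressor for $A$ gives a sketch for the rows $a_t^B$ with $t\in W_B$: set all values outside $B$ to zero and keep the state after $B$. By monotonicity and Lemma~\ref{lem:sketch}, $K_B\le(S+2)/d_v$ on every realization. Substitute this into \eqref{eq:charge}.
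\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:cost}]
The short active blocks contain at most $2m$ tokens in total. For a long block, $K$ is at most the number of its audits, a binomial variable of mean $m$. We draw at most three samples in expectation, each of expected size at most $32K\ln(2K)$. An audit adds $m$ reads in expectation. This gives $O(m\log m)$ reads per level.

At an audit, we store a basis of audited queries, its Gram matrix in $\|\cdot\|_w$, and the weights. We also store the indices with $p_i=1$ and the prefix sums of $-\ln(1-p_i)$ over the other indices. Exponential jumps and binary search then generate a Poisson sample in $O(L)$ time per selected token. Evaluating the basis at one token costs $O(Kd_k)$. So the acceptance test and \eqref{eq:est} cost $\widetilde O(K^3+K^2(d_k+d_v))$ in expectation. By Lemma~\ref{lem:lewis}(iv), an audit costs $\widetilde O(|B|(K+1)(K+d_k+d_v))$, and it occurs with probability $m/|B|$. Take expectations and sum over the levels.
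\end{proof}

\subsection{Eviction}\label{apx:evict}

\begin{proof}[Proof of Theorem~\ref{thm:evict}]
The expected number of tokens that survive a step of Algorithm~\ref{alg:evict} is $\sum_ip'_i/p_i\le2\kappa\sum_i\tilde w_i\le4\kappa m$. This proves the storage bound. Let $a(q)$ be the attention row of $q$ on tokens $0,\dots,t$. We first show that, for any fixed reference queries and any $q$,
\begin{equation}\label{eq:evict}
\risk\lesssim\rho(a(q)\mid U^t)+\zeta .
\end{equation}

\emph{The computed weights are accurate.} Write $\ell^t=\ell(U^t)$. Let $\cG_t$ be the event that, at every step $t'\le t$, the yielded vector $\xi$ satisfies
\[
\tfrac12\|b\|_{\ell^{t'}}^2\le\sum_i\xi_ib_i^2/\ell_i^{t'}\le\tfrac32\|b\|_{\ell^{t'}}^2\qquad\text{for all }b\in U^{t'}.
\]
On this event, $T_{\xi U^{t'}}(\xi\ell^{t'})$ lies between $\sqrt{2/3}\,\xi\ell^{t'}$ and $\sqrt2\,\xi\ell^{t'}$. By Lemma~\ref{lem:lewis}(ii), $\frac23\ell_i^{t'}\le w_i\le4\ell_i^{t'}$ for the retained tokens. By Lemma~\ref{lem:lewis}(iii), $\ell_i^{t'}\ge\ell_i^t$. So on $\cG_{t-1}$, every value assigned to $p_i$ before the yield at step $t$ is at least $p_i^*=\min\{1,\kappa\ell_i^t\}$.

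\emph{Comparison with independent sampling.} Realize the evictions by independent uniform labels $\chi_i\in[0,1]$, evicting $i$ once $p_i<\chi_i$. Then $\xi_i^*=\one_{\chi_i\le p_i^*}/p_i^*$ is a Poisson sample. Given the history of evictions, the label of a retained token is uniform on $[0,p_i]$. On $\cG_{t-1}$, an evicted token has $\xi_i^*=0$. Hence, on $\cG_{t-1}$, the vector $\xi$ yielded at step $t$ is the conditional expectation of $\xi^*$. Jensen's inequality gives
\begin{equation}\label{eq:convex}
\E[\one_{\cG_{t-1}}\Phi(\xi)]\le\E\Phi(\xi^*)\qquad\text{for all convex }\Phi\ge0 .
\end{equation}

With $\phi_i$ as in \eqref{eq:iso} for $U^t$, let $F(\xi)=\|\sum_i\xi_i\phi_i\phi_i^\top/\ell_i^t-I\|_{\mathrm{op}}$. We have $F(\xi^*)\le n$ always, and $\Pp[F(\xi^*)>1/4]\le2ne^{-\kappa/48}$ by matrix Chernoff. Taking $\Phi=4(F-1/4)_+$ in \eqref{eq:convex} shows that $\Pp[\cG_{t-1}\setminus\cG_t]\le8n^2e^{-\kappa/48}$. Summing over the steps gives $\Pp[\cG_t^c]\le\zeta$.

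The events $\cG_t$ of the two copies satisfy the hypotheses of Lemma~\ref{lem:est}. Outside them the error is at most $2V$, whichever minimizer is used in \eqref{eq:est}. Together with \eqref{eq:out}, this proves \eqref{eq:evict}.

\emph{Part (i).} Consider $q$ together with the $m$ reference queries. Call one of these $m+1$ queries surprising if it lies in $\mathcal Q_0$ and its row has innovation above $30\gamma\eps$ over the other $m$ rows. By monotonicity and Lemma~\ref{lem:sketch}, at most $(S+2)/d_v$ of them are surprising. By exchangeability, $q$ is surprising with probability at most $(S+2)/(d_v(m+1))$. Now apply \eqref{eq:evict}.

\emph{Part (ii).} In \cite{haverbeck}, token $i$ has probability $P_i\propto\exp(\|k_i\|^2/(2\sqrt{d_k}))$, and $\Sigma_t=\sum_iP_i\,\Gamma_i\otimes\Gamma_i$ acts on $L_2(\nu;\R^{d_v+1})$. With $y(q)=\sum_ia_i(q)v_i$, the response profiles are
\[
\Gamma_i(q)=\Bigl(\frac{a_i(q)}{P_i}\bigl(v_i-y(q)\bigr),\ V\Bigl(\frac{a_i(q)}{P_i}-1\Bigr)\Bigr).
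\]
The Gram matrix of the vectors $\sqrt{P_i}\,\Gamma_i$ has the same nonzero eigenvalues as $\Sigma_t$. It dominates the Gram matrix of their last components, which is $V^2\,\E_q[c(q)c(q)^\top]$ for $c_i(q)=(a_i(q)-P_i)/\sqrt{P_i}$.

Let $U$ be spanned by $P$ and the coordinatewise products of $\sqrt P$ with the leading $r$ eigenvectors of the latter matrix. Then $(U,rP)$ is a certificate of rank $r+1$, and
\[
V^2\,\E_q\dist(a(q)\mid U,rP)^2\le\tail_r(\Sigma_t)/r .
\]
Let $\mathcal E$ be the event $\rho(a(q)\mid U^t)\le11\max\{\dist(a(q)\mid U,rP),\zeta\}$. The exchangeability argument, now with Lemma~\ref{lem:count}, gives $\Pp[\mathcal E^c]\le(r+1)(1+2\ln(1/\zeta))/(m+1)$. The claim follows from \eqref{eq:evict} and Cauchy--Schwarz.
\end{proof}

\section{Lower bound}\label{apx:lower}

We hide a few rarely requested tokens in every large block. An algorithm that evaluates few scores misses most of them.

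\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instance.} Consider the blocks of the top $L'=\lfloor L/2\rfloor$ levels, which have length at least $\sqrt n$. Let $r'=r-2$ and
\[
\beta=\min\Bigl\{\frac{L'}{40R},\ \frac1{100r'L'}\Bigr\}.
\]
Give each such block $r'$ independent \emph{needles}. A needle $g$ of $B$ is present with probability $1/2$. It has a uniformly random odd position $i_g\in B$, and a request set $W_g\subseteq W_B$ that contains each step independently with probability $\beta$.

Set $s_{t0}=n^2$. Set $s_{ti}=n^4$ if $(t,i)\in W_g\times\{i_g\}$ for a present needle $g$. All other scores are $1$. These scores are realized by taking the keys to be the standard basis of $\R^n$. On any block, the rows of its window lie in the span of the all-ones vector, the indicator of token $0$, and the indicators of its needle positions. So there is a rank-$r$ certificate with zero residuals.

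Let $v_0=0$ and $v_i=(V,0,\dots,0)$ for $i>0$. Call a step \emph{requested} if it lies in the request set of a present needle. The first coordinate of $y_t$ is at least $3V/4$ on requested steps and at most $V/4$ on the others. Thresholding the algorithm's first coordinate at $V/2$ gives a guess of whether $t$ is requested. A wrong guess implies error at least $V/4$.

Let $F$ be the expected number of wrong guesses. We may assume $F\le n/100$. Call a step \emph{quiet} if it is unrequested and guessed to be so. The expected number of steps that are not quiet is at most $\beta r'L'n+F\le n/50$.

\emph{Missing a needle.} Fix a needle $g$ of $B$ and $t\in W_B$. Consider the run with $g$ removed and the same seed. This run is independent of $g$ and has the law of the real run conditioned on the absence of $g$. Hence nonnegative quantities have at most twice the expectation they have in the real run.

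Let $\mathcal E_{g,t}$ be the event that $g$ is present, $t\in W_g$, and in the run without $g$ the step $t$ is quiet and no score in $W_g\times\{i_g\}$ is evaluated. On this event the two runs agree, so the guess at $t$ is wrong. Also, $g$ is the only present needle requesting $t$, so these events are disjoint for fixed $t$. Let $N_{t,B}$ and $N_B$ count the evaluations of the real run in $\{t\}\times B$ and $W_B\times B$. A union bound gives
\[
\Pp[\mathcal E_{g,t}]\ge\frac\beta2\Bigl(1-2\,\Pp[t\text{ is not quiet}]-\frac4{|B|}\E\bigl[N_{t,B}+\beta N_B\bigr]\Bigr).
\]
There are $nL'/2$ pairs $(t,B)$, and the rectangles $W_B\times B$ are disjoint. Summing over $g$ and $t$,
\[
F\ge\frac{\beta r'n}2\Bigl(\frac{L'}2-\frac{L'}{25}-\frac{4R}{\sqrt n}-4\beta R\Bigr)\ge\frac{\beta r'L'n}8\gtrsim n\min\Bigl\{1,\frac{rL^2}R\Bigr\}.
\]
Some input in the support of the distribution attains at least this average.
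\end{proof}

\end{document}
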